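# Bias bounds without self-similarity: nonparametric inference for tame functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference around an optimally smoothed kernel estimator must allow for a bias as large as the noise. Data-driven bias bounds typically rest on a self-similarity condition with known constants or, in Schennach's approach, on a univariate power law. We show that a qualitative assumption can take their place. Call a function *tame* if it is definable in some o-minimal structure, which need not be known. Consider iid data satisfying moment conditions, and a target, in any dimension, that is tame and Hölder continuous with unknown exponent. An explicit statistic then measures the largest bias near each point, simultaneously over a polynomial range of bandwidths. It yields a confidence band that, if the variance is nondegenerate, is asymptotically no wider than the band of an oracle who knows this local maximal bias. At a fixed point, for any given $A$ and any given upper limit on the unknown smoothness $s$, we construct a valid interval of length $O_p(n^{-s/(2s+d)}(\ln n)^{-A})$. No valid interval achieves this for all $A$ at once. Coverage is asymptotic for each fixed function and is not uniform over tame functions.

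## 1 Introduction

Data can select a good bandwidth, but in general they cannot reveal how much bias that bandwidth leaves. Low (1997) showed that confidence intervals with uniform coverage cannot adapt to unknown smoothness. Bull (2012) showed that, for bands, asking for coverage at each function separately does not remove the obstacle. Some restriction on the target is needed.

The usual restriction is self-similarity (Picard and Tribouley (2000), Giné and Nickl (2010)), under which the bias lies between two multiples of a power of the bandwidth. This is an assumption about the very quantity one wants to learn. Armstrong (2021) proved that a uniformly valid band must also pay for the ratio of the two multiples, which the user has to specify.

Schennach (2015, 2020) proposed to derive the regularity of the bias from a primitive property of the function. She considers univariate functions in which a derivative of integer order has finitely many jumps, and estimates a bias bound by extrapolation. Section 4 of Schennach (2015) points to the difficulty of finding transparent conditions for fractional orders of smoothness, and leaves the multivariate case for later work.

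This paper gives such a condition. We call a function tame if its graph belongs to an o-minimal structure. On a compact cube, this covers every function built from finitely many algebraic operations, exponentials, logarithms, normal distribution functions and restricted analytic functions. Case distinctions, implicit equations and optimization are also allowed. A tame function may have cusps of any real order, logarithmic factors, curved singular sets and a smoothness exponent that changes from point to point.

Our bias bound compares the estimator $\hat f_h$ with a slightly oversmoothed one, $\hat f_H$:

$$\hat b(x,h)=\Big(\max_{y\text{ near }x}\big|\hat f_H(y)-\hat f_h(y)\big|\Big)^{\ln h/\ln H}.$$

To see the idea, suppose the bias is $ch^s$. The maximum is then about $cH^s$, and raising it to the power $\ln h/\ln H$ returns about $ch^s$. Neither $c$ nor $s$ has to be estimated.

For tame, Hölder continuous functions in any dimension $d$, under iid sampling and moment conditions, we obtain three results.

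1. The statistic $\hat b$ measures the local maximal bias with asymptotic constant one, over a polynomial range of bandwidths (Theorems 1 and 2). The resulting band is valid for any data-driven choice among these bandwidths, and it adapts to local smoothness (Theorem 3).
2. At a fixed point, and below a given upper limit on smoothness, a valid adaptive interval can beat Stone's (1980) rate by any prescribed power of $\ln n$ (Theorem 4).
3. No valid interval gains all powers of $\ln n$, and the upper limit on smoothness is needed. For $d\ge2$, the meaning of "near $x$" must involve a power of $1/\ln\ln n$ (Theorem 5).

As in Schennach's work, coverage is asymptotic for each fixed function. Section 2 states the main results. Section 3 gives the lower bounds and the comparison with earlier work. Extensions and examples follow, and the proofs are in the appendix.

## 2 Main results

### 2.1 Notation and definitions

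Let $X\in\mathbb R^d$ have density $f_X$. Following Schennach, we treat densities and conditional means together through

$$f(x)=f_{Y;X}(x)=E[Y\mid X=x]\,f_X(x).$$

Taking $Y=1$ gives the density. Inference concerns a compact set $\mathcal X$ in the interior of a closed cube $Q$. The kernel estimator, its mean and its bias are

$$\hat f_h(x)=\frac1{nh^d}\sum_{i=1}^nY_iK\Big(\frac{X_i-x}h\Big),\qquad f_h(x)=\int K(u)f(x+hu)\,du,\qquad b(x,h)=f_h(x)-f(x).$$

We write $\mathbb B(x,r)$ for a closed ball. The local maximal bias is

$$\bar b(x,h;r)=\sup_{y\in\mathbb B(x,r)}|b(y,h)|.$$

**Assumption 1.** $K$ is infinitely differentiable, is supported in $\mathbb B(0,1)$ and integrates to one.

We say that $K$ has order $k$ if its moments of degrees $1,\dots,k-1$ vanish. No order is required unless stated.

**Definition 1.** An *o-minimal structure* is a sequence of Boolean algebras $\mathcal S_k$ of subsets of $\mathbb R^k$, $k\ge1$, with three properties. It contains the real algebraic sets. It is closed under Cartesian products and coordinate projections. The members of $\mathcal S_1$ are the finite unions of points and intervals. Sets in the structure, and functions whose graphs are in it, are called *definable*. A function is *tame* if it is definable in some o-minimal structure.

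**Assumption 2.** The restriction of $f$ to $Q$ is tame, and is Hölder continuous with some exponent $s_0\in(0,1]$.

The structure, the exponent and the Hölder constant are all unknown. The assumption is far from parametric: a generic element of $C^\infty[0,1]$ is tame (Le Gal (2010)).

### 2.2 "Oracle" bias bounds

To each small bandwidth $h$ attach the quantities

$$t=\ln\frac1h,\qquad D=\sqrt{\ln t},\qquad H=he^{D},\qquad \gamma=\frac{\ln h}{\ln H},\qquad \rho=\frac1{\ln t}.$$

Their dependence on $h$ is left implicit. Define

$$V(x,h)=\sup_{y\in\mathbb B(x,\rho)}|f_H(y)-f_h(y)|.$$

This involves only smoothed versions of $f$. Our first result shows that it nevertheless determines the local maximal bias, up to a change in the radius of the neighborhood.

**Theorem 1.** Let Assumptions 1 and 2 hold. For every $\varepsilon>0$ and $m\ge1$ there is $h_0>0$ such that, for all $h\le h_0$ and all $x\in\mathcal X$,

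$$\bar b(x,h;\rho/2)\le\Big(1+\frac\varepsilon D\Big)V(x,h)^\gamma+h^m,\qquad V(x,h)^\gamma\le\Big(1+\frac\varepsilon D\Big)\bar b(x,h;2\rho)+h^m .$$

The proof rests on a recurrence property. Every shape that $f$ displays at scale $h$ also appears, close by, at scale $H$, and conversely. Otherwise the exceptional locations could be arranged along a definable curve indexed by $t$. But a bounded definable function of $t$ has derivative $o(1/(t\ln t))$. So the location, the shape and the apparent smoothness exponent all change too slowly along the curve to be exceptional.

This derivative bound is the same in every o-minimal structure. That is why one choice of $H$ and $\rho$ works for all tame functions.

### 2.3 Feasible bias bounds

**Assumption 3.** The pairs $(Y_i,X_i)$ are iid, and $\mu(x)=E[Y^2\mid X=x]f_X(x)$ is bounded on $Q$.

**Assumption 4.** $Y$ has finite moments of all orders.

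Fix $\kappa\in(0,1/(d+1))$. Let $\mathcal H_n$ consist of the integer powers of $1+1/\ln n$ that lie in $[n^{-(1-\kappa)/d},n^{-\kappa}]$. Put

$$\sigma_n(h)=\Big(\frac{\ln n}{nh^d}\Big)^{1/2},\qquad \hat b(x,h)=\Big(\sup_{y\in\mathbb B(x,\rho)}|\hat f_H(y)-\hat f_h(y)|\Big)^\gamma .$$

**Theorem 2.** Let Assumptions 1–4 hold and let $\varepsilon>0$. With probability approaching one, for all $x\in\mathcal X$ and all $h\in\mathcal H_n$,

$$\bar b(x,h;\rho/2)\le\Big(1+\frac\varepsilon D\Big)\hat b(x,h)+\frac{\varepsilon\sigma_n(h)}D,\qquad \hat b(x,h)\le\Big(1+\frac\varepsilon D\Big)\bar b(x,h;2\rho)+\frac{\varepsilon\sigma_n(h)}D .$$

The errors vanish faster than the known quantity $1/D$. A vanishing safety margin is therefore enough for inference.

### 2.4 Inference

Let $\operatorname{sd}(x,h)$ be the standard deviation of $\hat f_h(x)$. Let $\widehat{\operatorname{sd}}(x,h)$ be its estimate from the sample variance of the summands. Set

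$$c(x,h)=\sqrt{2d\ln(1/h)}\,\operatorname{sd}(x,h),\qquad \hat c(x,h)=\sqrt{2d\ln(1/h)}\,\widehat{\operatorname{sd}}(x,h).$$

To first order, the multiplier is the conventional critical value of a uniform band at any fixed level (see Bickel and Rosenblatt (1973) for $d=1$). An oracle who knew the local maximal bias could use the half-width

$$w_n^*(x)=\min_{h\in\mathcal H_n}\{\bar b(x,h;2\rho)+c(x,h)\}.$$

The feasible counterpart is

$$\hat w(x,h)=\Big(1+\frac1D\Big)\hat b(x,h)+\hat c(x,h)+\frac{\sigma_n(h)}D,\qquad \hat w(x)=\min_{h\in\mathcal H_n}\hat w(x,h).$$

With $\hat h(x)$ a minimizer, the band is $\hat{\mathcal D}_Y(x)=[\hat f_{\hat h(x)}(x)\pm\hat w(x)]$.

**Theorem 3.** Let Assumptions 1–4 hold.

(i) With probability approaching one, $|\hat f_h(x)-f(x)|\le\hat w(x,h)$ for all $x\in\mathcal X$ and all $h\in\mathcal H_n$. In particular, $\hat{\mathcal D}_Y$ covers $f$ on all of $\mathcal X$.

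(ii) If $\mu$ is bounded away from zero on $Q$, then $\sup_{x\in\mathcal X}\hat w(x)/w_n^*(x)\le1+o_p(1)$.

(iii) Suppose that $f$ is Hölder of order $s$ in a neighborhood of $x\in\mathcal X$, that $K$ has order at least $s$, and that $\kappa<1/(2s+d)<(1-\kappa)/d$. Then $\hat w(x)=O_p((\ln n/n)^{s/(2s+d)})$.

Part (i) permits any rule for choosing $h$ in $\mathcal H_n$, including one that oversmooths. For every $s$, a tame function meets the smoothness condition of part (iii) outside a closed set of dimension less than $d$. With a high-order kernel and a small $\kappa$, the rate exponent at almost every point is thus as close to $1/2$ as desired. The same band remains valid at the singular points.

**Corollary 1.** Let Assumptions 1–4 hold for both $f_{Y;X}$ and $f_X$. With probability approaching one, at every $x\in\mathcal X$ with $f_X(x)>0$,

$$E[Y\mid X=x]\in\{a/a':\ a\in\hat{\mathcal D}_Y(x),\ a'\in\hat{\mathcal D}_1(x),\ a'>0\}.$$

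At a single point $x$, much of the bias can be removed. We approach $x$ along a random ray and accelerate the convergence by Aitken's (1926) method.

Fix $\bar s>0$ and $A>0$. Let $p=\lceil\bar s\rceil$, take $0<\kappa<1/(2\bar s+d)$, and choose an integer $k$ with

$$\frac{kd}{2\bar s+d}\ge A+2+\frac{3d}2 .$$

Use a kernel of order $k$. Define weights $\pi_i$ by

$$\sum_{i=0}^p\pi_iz^i=\prod_{j=1}^p\frac{z-e^{-j}}{1-e^{-j}} .$$

Draw $u$ uniformly from the unit ball, independently of the data, and put

$$\hat F(t)=\sum_{i=0}^p\pi_i\,\hat f_{t^{-3}e^{-t-i}}\big(x+e^{-t-i}u\big),\qquad \zeta_n(t)=(\ln n)\big(nt^{-3d}e^{-dt}\big)^{-1/2}.$$

For a sequence $z$, let

$$(\mathcal A_nz)(t)=z(t)+\frac{z(t+1)-z(t)}{1-r}.$$

Here $r$ is the ratio $(z(t+2)-z(t+1))/(z(t+1)-z(t))$, truncated to $[-1,\,1-1/\ln\ln n]$. If $z(t+1)=z(t)$, the value is $z(t)$. Finally, set

$$\hat\theta(t)=(\mathcal A_n^k\hat F)(t),\qquad \hat\ell(t)=(\ln n)\big(t^{-k}|\hat F(t+1)-\hat F(t)|+\zeta_n(t)\big).$$

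Let $\hat t$ minimize $\hat\ell$ over the integers in $[\kappa\ln n,(\ln n)/d]$, and let $\hat{\mathcal C}=[\hat\theta(\hat t)\pm\hat\ell(\hat t)]$.

**Theorem 4.** Let Assumptions 1 and 3 hold, let $f$ be tame on $Q$, and let $x\in\mathcal X$. Suppose $|f(y)-P(y)|\le C|y-x|^s$ near $x$, for an unknown polynomial $P$, constant $C$ and exponent $s\in(0,\bar s]$. Then

$$\Pr[f(x)\in\hat{\mathcal C}]\to1\qquad\text{and}\qquad \operatorname{length}(\hat{\mathcal C})=O_p\big(n^{-s/(2s+d)}(\ln n)^{-A}\big).$$

## 3 Discussion

Schennach (2015, Section 3) asks whether the structure that makes the bias boundable also permits faster estimation, and argues that it does not. For a fixed tame function at a fixed point, Theorem 4 shows that it does. This is compatible with Stone's bound, which concerns the worst case at each sample size. The next result shows how far such gains can go.

Take $Y=1$, $Q=[-1/2,1/2]^d$ and $\mathcal X=[-1/4,1/4]^d$, and consider densities on $Q$. Fix $\alpha<1/2$. Call closed, possibly randomized, intervals $\mathcal C_n(x)$ *valid at $f$ on $\mathcal X_0$* if

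$$\liminf_{n\to\infty}\ \inf_{x\in\mathcal X_0}{\Pr}_f[f(x)\in\mathcal C_n(x)]\ge1-\alpha .$$

Below, a lower bound on a length is meant to hold with probability bounded away from zero for all large $n$.

**Theorem 5.**

(i) Let $s>0$, and let $\mathcal C_n$ be valid on $\{0\}$ at every tame density that is Hölder of order $s$ on $Q$. Then, for some such density and some $A<\infty$, the length of $\mathcal C_n(0)$ is at least $n^{-s/(2s+d)}(\ln n)^{-A}$.

(ii) Let $\mathcal C_n$ be valid on $\{0\}$ at every tame density in $C^\infty(Q)$. Then, for some polynomial density and some $\varepsilon>0$, the length of $\mathcal C_n(0)$ is at least $n^{-1/2+\varepsilon}$.

(iii) Let $d\ge2$, and let $\mathcal C_n$ be valid on $\mathcal X$ at every tame Lipschitz density. Then there are such a density $f$, a number $A<\infty$ and points $x_n\in\mathcal X$ such that $f$ is constant on $\mathbb B(x_n,(\ln\ln n)^{-A})$, while the length of $\mathcal C_n(x_n)$ is at least $n^{-0.36}$.

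Part (i) matches Theorem 4. Each power of $\ln n$ can be gained without knowing $s$, and no procedure gains them all, even when $s$ is known.

Part (ii) shows that some upper limit on the smoothness exploited, set here by $\bar s$ or $\kappa$, is necessary.

Part (iii) explains the slowly shrinking radius $\rho$. When $\kappa$ is small, an oracle facing no bias near $x_n$ has width close to $n^{-1/2}$. No valid band can therefore match an oracle whose radius is smaller than every power of $1/\ln\ln n$.

We now turn to earlier work. The program of estimating a bias bound from coarse scales under primitive conditions is Schennach's. She obtains recurrence in frequency from the ergodic theorem, while we obtain recurrence in scale from o-minimality. Her bound is a Fourier majorant that is the same at all points. Ours is local and reproduces the size of the bias itself. The two function classes are not nested, because hers leaves the absolutely continuous part of the derivative unrestricted.

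Giné and Nickl (2010), Bull (2012), Chernozhukov, Chetverikov and Kato (2014) and Armstrong (2021) construct adaptive bands under self-similarity. Patschkowski and Rohde (2019) obtain local adaptation in one dimension under a local version of it. Tameness does not imply the two-sided power law bound of Giné and Nickl, as Section 5 illustrates, and our band needs no self-similarity constant.

In exchange, those papers give coverage that is uniform over their classes. No adaptive band can be uniformly valid over tame functions, since the perturbations behind Low's bound can be taken piecewise polynomial. A user who knows a smoothness bound and wants uniformity should use it, as in Armstrong and Kolesár (2020).

Comparing estimates across bandwidths is the basis of Lepski's (1990) method and of Ruppert's (1997) bias estimates. Using tameness to exclude pathologies is established practice in equilibrium theory (Blume and Zame (1994)) and in the study of gradient flows (Kurdyka (1998)). The derivative bounds in Lemma 4 follow an idea familiar from the Yomdin–Gromov parametrization (see Pila and Wilkie (2006)).

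## 4 Extensions

Theorem 1 applies to any Hölder continuous partial derivative of $f$, because derivatives of tame functions are tame and differentiation commutes with smoothing.

The global form of the extrapolation also works on Schennach's class. There $f^{(r-1)}$ is a uniformly continuous function plus finitely many jumps. With a kernel of order $r$, the continuous part contributes $o(h^{r-1})$ to the bias, uniformly. A jump at $x_j$ contributes a multiple of $h^{r-1}\beta((x-x_j)/h)$, for a fixed nonzero $\beta$ with compact support. Hence $\sup|b(\cdot,h)|\sim ch^{r-1}$ with $c>0$, and

$$\big(\sup|f_H-f_h|\big)^\gamma\sim\sup|b(\cdot,h)|.$$

The oracle in Theorem 3 uses an isotropic kernel and the conventional critical value. Smoothing along a curved singular set can do better for particular functions. We do not know whether a valid band can match an oracle who does so.

## 5 Examples

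Semialgebraic functions are tame. They include the piecewise polynomial densities in Schennach's simulations. Adding the exponential function and analytic functions restricted to compact cubes gives the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller (1994)). Antiderivatives of continuous univariate definable functions, such as the normal distribution function, can be added as well (Speissegger (1999)).

Thus $|x|^s/\ln(1/|x|)$ satisfies Assumption 2 near the origin. For $0<s<1$ its maximal bias has order $h^s/\ln(1/h)$, which is not comparable to any power of $h$. Another example is $|x_2|^{s(x_1)}$ with $s(\cdot)$ a positive polynomial, whose smoothness varies along the singular set.

Tameness can also be checked on the primitives of a model. A function is *globally subanalytic* if it is definable from polynomials and restricted analytic functions. It is *constructible* if it is a finite sum of products of such functions and of logarithms of positive ones.

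**Proposition 1.** Let $(Y,X)=M(U)$, where $M$ is globally subanalytic, the random vector $U$ has a constructible density, and $E|Y|<\infty$. If $X$ has a density and $f_{Y;X}$ is continuous on $Q$, then $f_{Y;X}$ is tame on $Q$.

The map $M$ may, for instance, be the unique solution of a system of polynomial equilibrium conditions and inequalities. Hölder continuity remains a separate assumption.

## 6 Conclusion

For tame, Hölder continuous functions, the local maximal bias can be learned from the data, in any dimension and without supplying a smoothness or self-similarity constant. At a fixed point, the usual rate can be improved by any given power of $\ln n$, but not by all of them. These results describe what is possible asymptotically. The guaranteed error terms decay very slowly, and we make no claim about performance in small samples.

## A Proofs

Constants $C$ may depend on $f$, the distribution of the data, $K$ and other fixed parameters. They never depend on $x$, $h$ or $n$ in the proofs of Theorems 1–3.

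We use the following known facts. The first three are in van den Dries (1998).

- **(O1)** Objects obtained from definable ones by first-order formulas, such as suprema, limits and derivatives, are definable. A definable property of $t\in\mathbb R$ either holds for all large $t$ or fails for all large $t$. A definable family of nonempty sets has a definable selection.
- **(O2)** A definable function on a half-line is eventually $C^1$ and monotone. In a definable family of univariate functions, the number of monotone pieces is bounded. A uniformly bounded definable family therefore has uniformly bounded total variation.
- **(O3)** For each $k$, a definable function on an open subset of $\mathbb R^d$ is $C^k$ outside a closed definable set of dimension less than $d$. The boundary of a definable set has dimension less than $d$. Such sets are Lebesgue null.
- **(O4)** For a definable family of subsets $S$ of a bounded region of $\mathbb R^d$, the $\delta$-neighborhood of $\partial S$ has volume at most $C\delta$, uniformly in $S$ and $\delta\le1$. See Yomdin and Comte (2004, Chapter 5). This also follows from the uniform $C^1$ parametrization of Pila and Wilkie (2006).
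- **(O5)** Every o-minimal structure is contained in one in which $\exp$ is definable (Speissegger (1999)). We always work in such a structure.
- **(O6)** The tame functions contain a residual subset of $C^\infty[0,1]$ (Le Gal (2010)).

Write $\tau(t)=t-\sqrt{\ln t}$, so that $H=e^{-\tau(t)}$ and $\gamma=t/\tau(t)$. Put

$$\eta=t^{-1/(2d+2)}=e^{-D^2/(2d+2)}.$$

**Lemma 1.** (a) If $v$ is bounded and definable on a half-line, then $v'(t)=o(1/(t\ln t))$. In particular, $v(t)-v(\tau(t))=o(1/(tD))$.

(b) Let $g(t,u)$ be bounded and definable for large $t$ and $u\in\mathbb B(0,2)$. For all large $t$, the set $\{u:|g(t,u)-g(\tau(t),u)|>\eta\}$ contains no ball of radius $\eta$.

**Proof.** (a) The definable function $t(\ln t)v'(t)$ has a limit in $[-\infty,\infty]$. A nonzero limit would make $v$ unbounded. The second claim follows because $D/(t\ln t)=1/(tD)$.

(b) Otherwise, by (O1), the set contains such a ball for all large $t$. Then

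$$\int|g(t,u)-g(\tau(t),u)|\,du\ge C^{-1}\eta^{d+1}=C^{-1}t^{-1/2}.$$

Take $t_0$ large and define $t_{j+1}$ by $\tau(t_{j+1})=t_j$. Since $t_{j+1}-t_j\le\sqrt{t_{j+1}}$, we have $\sqrt{t_{j+1}}-\sqrt{t_j}\le1$. Hence $\sum_jt_j^{-1/2}=\infty$, and

$$\int\sum_j|g(t_{j+1},u)-g(t_j,u)|\,du=\infty .$$

By (O2) the integrand is bounded, a contradiction. ■

Fix an integer $m\ge1$ and $\varepsilon>0$. Fix a closed cube $Q_1$ with $\mathcal X\subset\operatorname{int}Q_1$ and $Q_1\subset\operatorname{int}Q$. On $C(\mathbb B(0,2))$, with the supremum norm, define the bounded functional

$$L(\varphi)=\int K\varphi-\varphi(0).$$

Let $\mathcal P$ be the polynomials of degree at most $m$, and let $\mathcal P_0=\{P\in\mathcal P:L(P)=0\}$. For $y\in Q_1$ and small $h$, let $P_{y,h}$ be a definably selected best approximation to $f(y+h\,\cdot)$ from $\mathcal P_0$. Define an amplitude and a shape by

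$$a(y,h)=\max\{h^m,\ \|f(y+h\,\cdot)-P_{y,h}\|\},\qquad g_{y,h}=\frac{f(y+h\,\cdot)-P_{y,h}}{a(y,h)} .$$

Both are definable. The kernel need not be, since it enters $\mathcal P_0$ only through finitely many moments. As $\mathcal P_0$ contains the constants,

$$b(y,h)=a(y,h)L(g_{y,h}),\qquad \|g_{y,h}\|\le1,\qquad h^m\le a(y,h)\le Ch^{s_0}. \tag{1}$$

Put $\delta=\varepsilon/(tD)$. Say that $(y,h)$ *matches* $(z,H)$ if

$$|y-z|\le\delta,\qquad |\ln a(y,h)-\gamma\ln a(z,H)|\le\varepsilon/D,\qquad |g_{y,h}(0)-g_{z,H}(0)|\le\eta,$$

and the set $\{|g_{y,h}-g_{z,H}|>\eta\}$ contains no ball of radius $\eta$. This relation involves no integral and is definable.

**Lemma 2.** For all small $h$, each $y\in Q_1$ has a $z\in Q_1$ such that $(y,h)$ matches $(z,H)$. Likewise, each $z\in Q_1$ has such a $y\in Q_1$.

**Proof.** Let $\xi(t)$ be any definable curve in $Q_1$. The coordinates of $\xi(t)$ are bounded and definable. By (1), so are

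$$e(t)=-t^{-1}\ln a(\xi(t),e^{-t})\qquad\text{and}\qquad g_{\xi(t),e^{-t}}(u).$$

With $y=\xi(t)$ and $z=\xi(\tau(t))$ we have

$$\ln a(y,h)-\gamma\ln a(z,H)=-t\,[e(t)-e(\tau(t))].$$

Lemma 1 now shows that $(\xi(t),h)$ matches $(\xi(\tau(t)),H)$ for all large $t$.

Suppose the first assertion fails for arbitrarily large $t$. By (O1) it fails for all large $t$, and there is a definable selection $\xi(t)$ of unmatched points. This contradicts the previous paragraph. For the second assertion, select unmatched points $z(t)$ and use the curve $\xi=z\circ\tau^{-1}$. ■

**Proof of Theorem 1.** We may take $m$ to be an integer and $\varepsilon$ so small that $10m\varepsilon\le s_0/2$. Fix $x\in\mathcal X$ and a small $h$. For $r\le2\rho$, let

$$\mathsf A(r),\quad \mathsf A'(r),\quad \mathsf B(r),\quad \mathsf B'(r),\quad \mathsf V(r)$$

be the suprema over $\mathbb B(x,r)$ of $a(\cdot,h)$, $a(\cdot,H)$, $|b(\cdot,h)|$, $|b(\cdot,H)|$ and $|f_H-f_h|$, respectively. Put $\bar{\mathsf B}=\mathsf B+h^m$.

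*Step 1: comparing the two scales.* Let $(y,h)$ match $(z,H)$. The set $\{|g_{y,h}-g_{z,H}|>\eta\}$ lies within distance $\eta$ of its boundary. By (O4) its volume is at most $C\eta$. Hence $|L(g_{y,h})-L(g_{z,H})|\le C\eta$.

For $v$ in a bounded subset of $[0,\infty)$ we have $|v^\gamma-v|\le C(\gamma-1)\le C\eta$. So (1) and Lemma 2 give

$$\mathsf B(r)\le e^{\varepsilon/D}\mathsf B'(r+\delta)^\gamma+C\eta\,\mathsf A(r), \tag{2}$$

$$\mathsf B'(r)^\gamma\le e^{\varepsilon/D}\mathsf B(r+\delta)+C\eta\,\mathsf A(r+\delta),\qquad \mathsf A'(r)^\gamma\le2\mathsf A(r+\delta). \tag{3}$$

Next, note that $H^{\gamma-1}=e^{-D}$. Treating $v\ge H^m$ and $v<H^m$ separately gives

$$v\le e^{mD}(v^\gamma+h^m)\qquad(v\ge0). \tag{4}$$

Also, $v\mapsto v^\gamma$ has Lipschitz constant at most $2e^{-s_0D}$ on $[0,CH^{s_0}]$. Since $|\mathsf V-\mathsf B'|\le\mathsf B$,

$$|\mathsf V(r)^\gamma-\mathsf B'(r)^\gamma|\le2e^{-s_0D}\mathsf B(r). \tag{5}$$

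*Step 2: the bias controls the amplitude.* For any $\varphi$,

$$\operatorname{dist}(\varphi,\mathcal P_0)\le C\big(\operatorname{dist}(\varphi,\mathcal P)+|L(\varphi)|\big).$$

Indeed, if $\mathcal P_0\neq\mathcal P$, fix $P_*\in\mathcal P$ with $L(P_*)=1$ and replace a best approximation $P\in\mathcal P$ by $P-L(P)P_*$.

Now choose $P\in\mathcal P$ with $|f-P|\le a(y,H)$ on $\mathbb B(y,2H)$. On $\mathbb B(y,2h)$ write

$$f=P_H+(f-P)_H-b(\cdot,H),$$

where the subscript denotes smoothing at bandwidth $H$. The first term lies in $\mathcal P$. The derivatives of order $m+1$ of the second are at most $CH^{-m-1}a(y,H)$. By Taylor's theorem,

$$a(y,h)\le h^m+C|b(y,h)|+C\sup_{\mathbb B(y,2h)}|b(\cdot,H)|+Ce^{-(m+1)D}a(y,H).$$

Take the supremum over $y\in\mathbb B(x,r)$. Use (3), (4), $2h\le\delta$ and $\eta e^{mD}\le e^{-D}$. This gives

$$\mathsf A(r)\le Ce^{mD}\,\bar{\mathsf B}(r+2\delta)+Ce^{-D}\mathsf A(r+2\delta). \tag{6}$$

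*Step 3: a radius of slow growth.* The product $\mathsf A\bar{\mathsf B}$ is nondecreasing, with values in $[h^{2m},1]$. An interval of length $\rho/2$ contains at least $\rho/(5\delta)=t/(5\varepsilon D)$ consecutive subintervals $[r,r+2\delta]$. On one of them, $\ln(\mathsf A\bar{\mathsf B})$ increases by at most $10m\varepsilon D\le s_0D/2$. Both factors are nondecreasing, so

$$\mathsf A(r+2\delta)\le e^{s_0D/2}\mathsf A(r),\qquad \bar{\mathsf B}(r+2\delta)\le e^{s_0D/2}\bar{\mathsf B}(r). \tag{7}$$

For such an $r$, the last term of (6) can be absorbed into the left side. It follows that

$$\eta\,\mathsf A(r+2\delta)\le C\eta\,e^{(m+1)D}\,\bar{\mathsf B}(r)\le e^{-D}\,\bar{\mathsf B}(r). \tag{8}$$

*Step 4: conclusion.* First choose $[r,r+2\delta]\subset[\rho/2,\rho]$ as in Step 3. By (2), (5), (7) and (8),

$$\bar{\mathsf B}(r)\le h^m+e^{\varepsilon/D}\mathsf V(\rho)^\gamma+Ce^{-s_0D/2}\,\bar{\mathsf B}(r).$$

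Hence $\mathsf B(\rho/2)\le(1+2\varepsilon/D)(\mathsf V(\rho)^\gamma+h^m)$ for small $h$.

Next choose $[r,r+2\delta]\subset[\rho,3\rho/2]$ as in Step 3. By (5), (3) and (8),

$$\mathsf V(\rho)^\gamma\le\big(e^{\varepsilon/D}+Ce^{-s_0D}\big)\bar{\mathsf B}(2\rho)\le(1+2\varepsilon/D)\big(\mathsf B(2\rho)+h^m\big).$$

None of the thresholds on $h$ depends on $x$. Applying these two bounds with $m+1$ and a smaller $\varepsilon$ proves the theorem. ■

**Lemma 3.** Under Assumptions 1, 3 and 4, the following hold with probability approaching one, for all $y\in Q_1$ and $h\in\mathcal H_n$:

$$|\hat f_h(y)-f_h(y)|+|\hat f_H(y)-f_H(y)|\le C\sigma_n(h),$$

$$|\hat f_h(y)-f_h(y)|\le c(y,h)+\frac{C\sigma_n(h)}{\sqrt{\ln n}},\qquad |\hat c(y,h)-c(y,h)|\le\frac{C\sigma_n(h)}{\sqrt{\ln n}} .$$

**Proof.** Replace $Y$ by $Y1\{|Y|\le n^{\kappa/10}\}$. By Assumption 4, no observation changes with probability approaching one. The means and variances involved change by less than any power of $1/n$.

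The summands are now bounded by $Cn^{\kappa/10}h^{-d}$ and have variance at most $Ch^{-d}$. Bernstein's inequality gives

$$\Pr\Big[|\hat f_h(y)-f_h(y)|>\operatorname{sd}(y,h)\sqrt{2z}+\frac{Cn^{\kappa/10}z}{nh^d}\Big]\le2e^{-z}. \tag{9}$$

Recall that $nh^d\ge n^\kappa$ and that $\mathcal H_n$ has $O((\ln n)^2)$ elements. All the functions of $y$ involved have Lipschitz constants bounded by a power of $n$. Apply (9) with $z$ a large multiple of $\ln n$, on a grid whose mesh is a large negative power of $n$. Doing so at bandwidths $h$ and $H$ proves the first claim.

The same argument gives two further uniform bounds. The gradient of $\hat f_h-f_h$ is at most $C\sigma_n(h)/h$. The sample mean of $Y^2h^{-d}K^2((X-y)/h)$ is within $Cn^{\kappa/10}\sigma_n(h)$ of its expectation.

The latter bound and the first claim give $nh^d|\widehat{\operatorname{sd}}^2-\operatorname{sd}^2|\le n^{-\kappa/5}$. This proves the third claim.

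For the second claim, apply (9) on a grid of mesh $h/\ln n$, with $z=d\ln(1/h)+\sqrt{\ln n}$. The total failure probability is $O((\ln n)^{d+2}e^{-\sqrt{\ln n}})$, which tends to zero. Between grid points, $\hat f_h-f_h$ changes by at most $C\sigma_n(h)/\ln n$, by the gradient bound. So does $c(\cdot,h)$, because $\operatorname{sd}(\cdot,h)$ has Lipschitz constant at most $Ch^{-1}(nh^d)^{-1/2}$. ■

**Proof of Theorem 2.** Let $\hat V=\hat b^{1/\gamma}$. On the event of Lemma 3, $|\hat V-V|\le C\sigma_n(h)$.

We have $\sigma_n(h)\le n^{-\kappa/3}\le H^{\kappa/3}$. So $V$ and $\hat V$ are at most $CH^{s_1}$, where $s_1=\min\{s_0,\kappa/3\}$. The Lipschitz bound used for (5) gives

$$|\hat b-V^\gamma|\le Ce^{-s_1D}\sigma_n(h)=o(\sigma_n(h)/D).$$

Apply Theorem 1 with $m\ge1/\kappa$, for which $h^m\le1/n=o(\sigma_n(h)/D)$. ■

**Proof of Theorem 3 and Corollary 1.** Theorem 2 with $\varepsilon=1/2$ and Lemma 3 give

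$$|\hat f_h(x)-f(x)|\le\Big(1+\frac1{2D}\Big)\hat b(x,h)+\hat c(x,h)+\Big(\frac12+o(1)\Big)\frac{\sigma_n(h)}D ,$$

uniformly, with probability approaching one. This proves (i). Applying (i) to both $Y$ and $1$ proves the corollary.

The same two results give, uniformly,

$$\hat w(x,h)\le(1+o(1))\,\bar b(x,h;2\rho)+c(x,h)+o(\sigma_n(h)).$$

If $\mu$ is bounded away from zero, then $c(x,h)\ge\sigma_n(h)/C$, and (ii) follows. Under the conditions of (iii), $\bar b(x,h;2\rho)\le Ch^s$ for small $h$. Taking $h\asymp(\ln n/n)^{1/(2s+d)}$ proves (iii). ■

The next lemma allows a small kernel average to stand in for the value along a ray.

**Lemma 4.** Let $\psi(t,u)$ be definable, with $|\psi|\le1$, for large $t$ and $u$ in the open unit ball. Let $K$ have order $k$, and let $m>0$. For almost every $u$, and all $t$ beyond a threshold depending on $u$,

$$\Big|\int K(w)\,\psi(t,u+t^{-3}w)\,dw-\psi(t,u)\Big|\le C\big(t^{-k}|\psi(t,u)|+e^{-mt}\big).$$

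**Proof.** Put $v=\min\{m,-t^{-1}\ln|\psi|\}$, which takes values in $[0,m]$. Let $S_t$ be the union of three definable sets:

- the points near which $v(t,\cdot)$ is not $C^k$;
- the boundaries of $\{\psi(t,\cdot)>e^{-mt}\}$ and $\{\psi(t,\cdot)<-e^{-mt}\}$;
- the remaining points at which $|\partial_u^\beta v|\ge t^{|\beta|}$ for some multi-index with $1\le|\beta|\le k$.

The first two sets are null by (O3). To bound the third, put $v_0=v$. For $1\le|\beta|<k$, let $v_\beta$ be $t^{-|\beta|}\partial^\beta_uv$ truncated to $[-1,1]$, and zero where it is undefined.

At a point of the third set, take an offending multi-index of least order and write it as $\beta+e_i$. Then $v_\beta$ is not truncated near that point, and $|\partial_iv_\beta|\ge t$ there. By (O2), applied on lines parallel to the $i$-th axis, $\int|\partial_iv_\beta|\,du\le C$. So $S_t$ has volume $O(1/t)$.

By (O4), the closed $t^{-3}$-neighborhood of $S_t$ also has volume $O(1/t)$. By Fatou's lemma, almost every $u$ lies outside this neighborhood for infinitely many integers $t$. By (O1), it then lies outside for all large $t$.

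For such $u$ and $t$, there are two cases on $\mathbb B(u,t^{-3})$. In the first, $|\psi|\le e^{-mt}$ throughout the ball, and the claim is clear. In the second, $\psi=\pm e^{-tv}$ throughout, with a fixed sign. Then $|\psi|$ varies by at most a factor of two on the ball, and its derivatives of order $k$ are at most $Ct^{2k}|\psi(t,u)|$. Taylor's theorem and the vanishing moments of $K$ give the bound $Ct^{2k-3k}|\psi(t,u)|$. ■

**Proof of Theorem 4.** Put $\theta=f(x)$ and

$$F(t,u)=\sum_{i=0}^p\pi_if(x+e^{-t-i}u)=\theta+\psi(t,u).$$

We have $\sum_i\pi_i=1$ and $\sum_i\pi_ie^{-ij}=0$ for $1\le j\le p$. Hence $|\psi|\le Ce^{-st}$.

Condition on a direction $u$ for which Lemma 4 holds with $m=1/\kappa$. It suffices to prove both claims for each such $u$, by dominated convergence. We drop $u$ from the notation and let constants depend on it.

*Acceleration without noise.* Let $\varphi$ be definable with $\varphi(t)=O(e^{-st})$. If $\varphi$ is not eventually zero, it eventually has constant sign. The ratio $r(t)=\varphi(t+1)/\varphi(t)$ then has a limit, and the decay bound forces the limit into $[0,e^{-s}]$. So, for large $t$,

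$$|\varphi(t+1)|\le|\varphi(t)|\le C|\varphi(t+1)-\varphi(t)|. \tag{10}$$

The ratio of successive differences of $\varphi$ has the same limit. For large $n$ and all $t\ge\kappa\ln n$, the truncation in $\mathcal A_n$ is therefore inactive, and

$$\mathcal A_n(\theta+\varphi)(t)-\theta=\varphi(t)\,\frac{r(t)\,[r(t+1)-r(t)]}{1-2r(t)+r(t)r(t+1)} .$$

The right side is definable and does not depend on $n$. By Lemma 1(a) it is $o(|\varphi(t)|/t)$. If $\varphi$ is eventually zero, then (10) is trivial and $\mathcal A_n(\theta+\varphi)=\theta$ eventually.

Applying this argument $k$ times, starting from $\psi$, gives

$$|(\mathcal A_n^kF)(t)-\theta|\le t^{-k}|\psi(t)|\qquad(t\ge\kappa\ln n,\ n\text{ large}). \tag{11}$$

*The effect of noise.* We have $E\hat F(t)=\theta+\int K(w)\psi(t,u+t^{-3}w)\,dw$. By Assumption 3, the standard deviation of $\hat F(t)$ is at most $C\zeta_n(t)/\ln n$. Only $O(\ln n)$ values of $t$ are used, and $e^{-mt}\le1/n\le\zeta_n(t)$ for each.

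Chebyshev's inequality, Lemma 4 and (10) thus give, with probability approaching one and for all $t$ in the search range,

$$\max_{0\le i\le2k}|\hat F(t+i)-F(t+i)|\le C\big(t^{-k}|\psi(t)|+\zeta_n(t)\big). \tag{12}$$

The correction in $\mathcal A_n$ has the form $v\,G(v'/v)$, where $v,v'$ are successive differences. The functions $G(r)$, $G'(r)$ and $rG'(r)$ are bounded by $(\ln\ln n)^2$. So $\mathcal A_n$ has Lipschitz constant $O((\ln\ln n)^2)$ in the maximum norm. By (11) and (12),

$$|\hat\theta(t)-\theta|\le C(\ln\ln n)^{2k}\big(t^{-k}|\psi(t)|+\zeta_n(t)\big).$$

By (10) and (12), $|\psi(t)|\le C(|\hat F(t+1)-\hat F(t)|+\zeta_n(t))$. Hence $|\hat\theta(t)-\theta|\le\hat\ell(t)$ for all $t$ in the range once $n$ is large. This proves coverage.

*Length.* On the event (12),

$$\hat\ell(t)\le C(\ln n)\Big((\ln n)^{-k}e^{-st}+(\ln n)^{1+3d/2}n^{-1/2}e^{dt/2}\Big).$$

The two terms balance at $t=(\ln n)/(2s+d)+O(\ln\ln n)$, which lies in the search range for large $n$. At the nearest integer, the bound is at most

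$$Cn^{-s/(2s+d)}(\ln n)^{2+3d/2-kd/(2s+d)}.$$

The choice of $k$ completes the proof. ■

The lower bounds combine (O6) with the uniform boundedness principle and the usual two-point argument.

**Lemma 5.** Let $\mathcal U\subset C^\infty[0,1]$ be nonempty and open. Let $g\mapsto f_g$ map $\mathcal U$ continuously, in the supremum norm, to densities on $Q$ that are at least $1/2$. Suppose $\mathcal C_n$ is valid at $f_g$ on $\mathcal X_0$ for every tame $g\in\mathcal U$.

Then there are a polynomial $g\in\mathcal U$ and an integer $j\ge1$ with the following property. Whenever $x_n\in\mathcal X_0$ and $g_n\in C^\infty[0,1]$ satisfy

$$\|g_n-g\|_{C^j}\to0\qquad\text{and}\qquad n\|f_{g_n}-f_g\|_2^2\to0,$$

the length of $\mathcal C_n(x_n)$ is at least $|f_{g_n}(x_n)-f_g(x_n)|$, with probability under $f_g$ bounded away from zero for large $n$.

**Proof.** Fix $\alpha'\in(\alpha,1/2)$. Let $\mathcal U_N$ be the set of $g\in\mathcal U$ for which coverage is at least $1-\alpha'$ at all $x\in\mathcal X_0$ and all $n\ge N$.

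The law of the sample is continuous in $g$ in total variation, and the intervals are closed. So each coverage probability is upper semicontinuous in $g$, and $\mathcal U_N$ is closed in $\mathcal U$.

The union of the $\mathcal U_N$ contains all tame $g\in\mathcal U$. By (O6) and Baire's theorem, some $\mathcal U_N$ has an interior point. Polynomials are dense, so $\mathcal U_N$ contains all smooth functions in some $C^j$-ball around some polynomial $g$.

For large $n$, both $g$ and $g_n$ lie in $\mathcal U_N$. Their sample laws are at total variation distance $O(\sqrt n\,\|f_{g_n}-f_g\|_2)=o(1)$. Under $f_g$, the interval therefore contains both $f_g(x_n)$ and $f_{g_n}(x_n)$ with probability at least $1-2\alpha'-o(1)$. ■

**Proof of Theorem 5.** Let $\chi$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. In each construction below, $f_g$ is tame whenever $g$ is, by (O5). We take $g$ and $j$ from Lemma 5.

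(i) Put $R=e\sqrt d$ and

$$f_g(x)=c_g+|x|^s\,g\big(1/\ln(R/|x|)\big),$$

where $c_g$ makes the integral one. Let $\mathcal U$ be a small supremum-norm ball around zero. The derivatives of order $i\ge1$ of $f_g$ are $O(|x|^{s-i})$, so $f_g$ is Hölder of order $s$.

Let $h_n=n^{-1/(2s+d)}$ and $\delta_n=h_n^s(\ln n)^{-2j-1}$. Writing $r(z)=Re^{-1/z}$, define

$$g_n(z)=g(z)-\delta_n\,r(z)^{-s}\big[1-\chi(r(z)/h_n)\big].$$

The perturbation vanishes unless $r(z)\ge h_n/2$, and there $1/z=O(\ln n)$. Its $C^j$ norm is thus $O(\delta_nh_n^{-s}(\ln n)^{2j})=o(1)$. Moreover,

$$f_{g_n}(x)-f_g(x)=\delta_n\chi(|x|/h_n)+O(\delta_nh_n^d).$$

So $n\|f_{g_n}-f_g\|_2^2=O(n\delta_n^2h_n^d)=o(1)$, while the difference at zero is $(1+o(1))\delta_n$. Take $A=2j+2$.

(ii) Put $f_g(x)=c_g+g(x_1+1/2)$, with $\mathcal U$ as in (i). Let $h_n=n^{-1/(2j+2)}$ and

$$g_n(z)=g(z)+h_n^{j+3/4}\chi\big((z-1/2)/h_n\big).$$

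The $C^j$ distance is $O(h_n^{3/4})$, and $n\|f_{g_n}-f_g\|_2^2=O(h_n^{1/2})$. The difference at zero is $(1+o(1))n^{-1/2+1/(8j+8)}$.

(iii) Let $a(z)=\exp(-e^{1/z})$ for $z>0$. Let $\phi$ be continuous and piecewise linear, supported in $[-1,1]$, with $|\phi|\le1$, $\phi(0)=1$ and $\int\phi=0$. For $g\in\mathcal U=\{\|g\|_{C^1}<1/8\}$, set $f_g(x)=1$ when $x_1\le0$, and otherwise

$$f_g(x)=1+a(x_1)\,\phi\Big(\frac{x_2-g(x_1)}{a(x_1)}\Big).$$

This is a Lipschitz density with a thin ridge along the graph of $g$.

Define $z_n<z_n'$ by $a(z_n)=n^{-0.36}$ and $a(z_n')=n^{-0.35}$. Then $l_n=z_n'-z_n\asymp(\ln\ln n)^{-2}$. Put $r_n=l_n^{j+1}$ and

$$g_n(z)=g(z)+3r_n\chi\big((z-z_n)/l_n\big),\qquad x_n=(z_n,g_n(z_n),0,\dots,0).$$

The $C^j$ distance is $O(l_n)$. The two densities differ only where $x_1\le z_n'$. There each ridge has height and half-width at most $n^{-0.35}$, so $n\|f_{g_n}-f_g\|_2^2=O(n^{-0.05})$.

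For $y\in\mathbb B(x_n,r_n)$ and large $n$, we have $y_1\le z_n'$ and

$$|y_2-g(y_1)|\ge3r_n-r_n-r_n/8>n^{-0.35}\ge a(y_1).$$

Thus $f_g=1$ on this ball, while $f_{g_n}(x_n)=1+n^{-0.36}$. Take $A=2j+3$. ■

**Proof of Proposition 1.** Cluckers and Miller (2011) prove that a parametric integral of a constructible function is constructible, provided the integrand is integrable for every value of the parameter. Hence $x\mapsto E[Y1\{X\le x\}]$ is constructible, and so is definable in $\mathbb R_{\mathrm{an},\exp}$.

In the interior of $Q$, the continuous function $f_{Y;X}$ is the limit of the $d$-fold mixed difference quotients of this map. It is therefore definable there, by (O1). Its graph over $Q$ is the closure of its graph over the interior, which is definable as well. ■
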